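# How Fast Can an Experiment Be Scaled Down? The Optimal Order of Data-Driven Control for Single-Input Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Persis and Tesi have shown that a persistently exciting experiment on a nonlinear system with controllable linearization yields a stabilizing controller, once its initial state and input are scaled down far enough. If the system cannot be reset, each smaller scale must be reached by control, using what was learned at the larger ones. We determine how fast this can be done for single-input systems with $n$ states, controllable linearization, bounded second derivatives and noise-free state measurements. The optimal worst-case order of convergence is the unique root $\tau_n>1$ of
$$t^{2n+1}=(n+1)(t-1)t^n+2 .$$
From small initial states, a moving-window controller that knows only $n$ makes the state and the model error decay at least as fast as $\exp(-c\tau_n^k)$. No deterministic controller can guarantee a higher order, even if it knows the system up to an arbitrarily small $C^2$ perturbation.

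## 1. Introduction

The Fundamental Lemma of Willems et al. (2005) allows one exciting trajectory of a linear system to stand in for a model, and De Persis and Tesi (2020) turned this into formulas for controller design. For nonlinear systems, excitation alone is not enough. De Persis and Tesi (2021) gave exciting experiments, arbitrarily close to an equilibrium, whose data lose rank. They also proved that the scaled experiment $(\varepsilon x_0,\varepsilon u)$ returns a stabilizing gain for all small $\varepsilon$, provided that the linearization is controllable and $u$ is persistently exciting. Since the admissible scale is unknown, they proposed to repeat the experiment with smaller and smaller $\varepsilon$. This procedure resets the system between runs.

For linear systems, later work has found the shortest online experiments (van Waarde, 2021), characterized universal inputs (Shakouri et al., 2025), and proved limits on transients, sample size and noise tolerance (Chen and Hazan, 2021; Tsiamis et al., 2022; Peregudin and Dinh, 2026). For nonlinear systems, there are input designs for structured classes (Alsalti et al., 2023) and error bounds for learning the linearization from many restarts (Xin et al., 2023). Redesigning the controller from a moving window of data is also an established idea (Berberich et al., 2022; Rotulo et al., 2022). To our knowledge, the best rate at which a single experiment can be scaled down has not been determined.

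Two other lines of work are closer to this question. The first concerns the order of secant methods and the maximal order of root-finding iterations (Ortega and Rheinboldt, 1970; Brent, 1973; Brent et al., 1973; Kung and Traub, 1974). Our controller is a secant method, and we borrow from this literature the device of perturbing a function without changing its past values. A root-finder, however, chooses its next sample freely. Here the system produces $n$ of the $n+1$ coordinates of each sample, and this changes both the answer and the proof.

The second line concerns the limits of adaptive feedback (Guo, 1997; Li et al., 2006; Liu, 2026). There, recurrences between logarithmic amplitudes give critical growth exponents at infinity. We use recurrences of a similar kind at the equilibrium.

This note makes three contributions, all for single-input systems without noise. First, we give a controller that scales its own experiment down with order $\tau_n$. Second, we prove that no deterministic controller guarantees a higher order on any $C^2$ neighbourhood of a controllable linear system. Third, we show that the same order limits the accuracy with which a bounded experiment can determine the linearization. In the dimensions of the two examples of De Persis and Tesi (2021), the optimal orders are $\tau_1=1.5436\ldots$ and $\tau_2=1.2704\ldots$

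Section 2 fixes the setting. The results are stated and proved in Section 3, and Section 4 concludes.

## 2. Preliminaries

Consider the system
$$x(k+1)=f(x(k),u(k)),\qquad x(k)\in\mathbb R^n,\quad u(k)\in\mathbb R, \tag{1}$$
with known equilibrium $(0,0)$. Put $z=(x,u)$ and write
$$x(k+1)=Sz(k)+d(k),\qquad S=[A\;\;B],$$
where $(A,B)$ is the linearization. Entries of vectors are numbered from $0$, so that $z_n=u$. The Euclidean norm is $|\cdot|$.

**Assumption 1.** The pair $(A,B)$ is controllable, and there are $L,R>0$ such that $|f(z)-Sz|\le L|z|^2$ for $|z|\le R$.

The second condition holds for every $C^2$ system.

A *controller* is any sequence of maps $(x(0),\dots,x(k))\mapsto u(k)$. No regularity or bound on memory is imposed. A sequence converges *with order $t>1$* if its $k$-th term has norm at most $C\exp(-ct^k)$ for some $C,c>0$.

A controllable single-input pair has a unique *deadbeat gain* $\overline K$, for which $A+B\overline K$ is nilpotent. After a linear change of state and the substitution of $u-\overline Kx$ for $u$, the linearization takes the *shift form*
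$$x_i(k+1)=z_{i+1}(k),\qquad i=0,\dots,n-1. \tag{2}$$

Let
$$p(t)=t^{n+1}-(n+1)(t-1)-2t^{-n}.$$
For $t\ge1$ we have $p'(t)=(n+1)(t^n-1)+2nt^{-n-1}>0$, and $p(1)=-1$. At $t=2^{1/n}\le 1+1/n$ we have $p(t)=t-n(t-1)>0$. Hence $p$ has exactly one root $\tau=\tau_n>1$, and
$$\tau^{2n+1}=(n+1)(\tau-1)\tau^n+2,\qquad \tau^n<2. \tag{3}$$

The lower bound uses two known facts on singular integrals. For $P$ holomorphic on $\mathbb C^q$ and $\Omega\subset\mathbb C^q$ compact, let $c_\Omega(P)$ be the supremum of all $c\ge0$ such that $|P|^{-2c}$ is integrable near $\Omega$.

**Theorem 1.**

(i) (Demailly and Kollár, 2001, Main Theorem 0.2(3).) *The map $P\mapsto c_\Omega(P)$ is lower semicontinuous under uniform convergence on compact sets.*

(ii) (Saito, 2007, Corollary 2.) *Let $P$ be a nonconstant real polynomial with $c_\Omega(P)\ge c$ for all compact $\Omega$. Then $|P|^{-\sigma}$ is locally integrable on $\mathbb R^q$ for $0<\sigma<c$.* ∎

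## 3. Main results

A fast descent provides data at small scales, where the remainder $d$ is small. It also makes successive samples nearly parallel, so that the remainder is amplified when a model is fitted. The number $\tau_n$ balances these effects. In this section:

1. we show on an example where $\tau_n$ comes from;
2. we give a controller that attains order $\tau_n$;
3. we prove that no controller guarantees more;
4. we discuss the size of $\tau_n$ and the role of the assumptions.

### 3.1 Scaling an experiment without resets

**Example.** Take the system $x(k+1)=x(k)^2+u(k)$ of De Persis and Tesi (2021). At time $k$, fit a linear model to the last two transitions and apply its deadbeat gain. Solving the two linear equations gives
$$x(k+1)=x(k)^2+x(k)\,\frac{x(k-2)^2x(k)-x(k-1)^3}{x(k-1)^2-x(k-2)x(k)} .$$
If $\log(1/|x(k)|)$ grows like $t^k$ with $1<t<2$, the dominant term on the right is $x(k-2)^2x(k)^2/x(k-1)^2$. Matching exponents gives $t^3=2t^2-2t+2$, which is (3) for $n=1$. ∎

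This calculation is only a motivation. It does not exclude a loss of rank along the way. Nor does it say whether another controller could gain by pausing to explore, by returning to earlier samples, or by arranging cancellations.

### 3.2 A moving window attains order $\tau_n$

For $\varepsilon\in(0,1)$ define the scales
$$r_j=\varepsilon^{1+\theta\tau^j},\qquad \theta=\tfrac12\tau^{-4n-1}.$$
For $k\ge n+1$, the model fitted to the last $n+1$ transitions is
$$S_k=[\,x(k-n)\;\cdots\;x(k)\,]\,Z_k^{-1},\qquad Z_k=[\,z(k-n-1)\;\cdots\;z(k-1)\,].$$
Let $K_k$ be the deadbeat gain of $S_k$. The controller starts with a scaled impulse and then uses $r$ as a vanishing excitation:
$$u(k)=\begin{cases}\varepsilon,&k=0,\\ 0,&1\le k\le n,\\ K_{n+1}x(k)+r_{k+n},&n+1\le k\le 3n+1,\\ K_kx(k)+r_{k+n},&k\ge 3n+2.\end{cases} \tag{4}$$

**Theorem 2.** *Let Assumption 1 hold, and put $c=\theta(2-\tau^n)\tau^{-n-1}>0$. There exist $\overline\varepsilon,C>0$ such that, for all $\varepsilon\in(0,\overline\varepsilon)$ and $|x(0)|\le\varepsilon^2$:*

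(i) *the controller (4) is well defined and $|z(k)|\le C\varepsilon$ for all $k$;*

(ii) *for $k\ge3n+2$, the matrix $A+BK_k$ is Schur stable and*
$$|z(k)|+\|S_k-S\|+|K_k-\overline K|\le C\varepsilon^{1+c\tau^k}.$$

*The constants can be chosen uniformly when $L,R$ are fixed and $(A,B)$ ranges over a compact set of controllable pairs.*

For $x(0)\ne0$ one may take $\varepsilon=|x(0)|^{1/2}$. The controller then needs no information about the system other than $n$.

*Proof.* Constants below do not depend on $k$ or $\varepsilon$, and $\varepsilon$ is taken sufficiently small.

*The scales.* Put $q_j=r_j/r_{j-1}<1$ and $\kappa=\theta(\tau-1)^2$. Comparing exponents and using (3) gives
$$q_{j+1}\le\varepsilon^\kappa q_j,\qquad q_j^2\le q_{j+n},\qquad r_j^2\le\varepsilon r_{j+n}, \tag{5}$$
$$q_k^{\,n+1}r_{k-n-1}^2=\varepsilon\, r_{k+n}. \tag{6}$$
Also, $\varepsilon^{3/2}\le r_j\le\varepsilon$ for $j\le4n+1$.

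*The first experiment.* Here we use the scaling argument of De Persis and Tesi (2021). Up to $O(\varepsilon^2)$, the columns of $Z_{n+1}$ are $\varepsilon(0,1)$ and $\varepsilon(A^jB,0)$ for $0\le j<n$. Controllability gives $\|Z_{n+1}^{-1}\|=O(1/\varepsilon)$. Since the remainders are $O(\varepsilon^2)$, we get $S_{n+1}-S=O(\varepsilon)$.

Fitting a model and taking its deadbeat gain both commute with changes of state and with feedback substitutions. From time $n+1$ on, we may therefore assume that $(A,B)$ has the form (2), so that $\overline K=0$.

*The gain.* Let $[\hat A\;\hat B]=S+E$, where $E$ is small and has columns $E_0,\dots,E_n$. By Ackermann's formula, the deadbeat gain is $\hat K=-h^\top\hat A^n$, where $h^\top$ is the last row of the inverse controllability matrix and is bounded. Since $A^n=0$,
$$\hat A^n=\sum_{l=0}^{n-1}\hat A^{\,n-1-l}(\hat A-A)A^l .$$
The matrix $A^l$ sends the $i$-th unit vector to the $(i-l)$-th one, or to zero if $l>i$. Hence the entries of $\hat K$ satisfy
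$$|\hat K_i|\le C\max_{l\le i}|E_l|. \tag{7}$$

*The induction.* We show that, for all $k\ge n+1$,
$$|u(k)-r_{k+n}|\le\varepsilon^{1/3}r_{k+n},\qquad |d(k)|\le\varepsilon^{1/3}r_{k+n}. \tag{8}$$
For $k\le3n+1$ we have $z(k)=O(\varepsilon)$ and $K_{n+1}=O(\varepsilon)$. Both left-hand sides are then $O(\varepsilon^2)$, while the right-hand sides are at least $\varepsilon^{11/6}$.

Let $k\ge3n+2$, and suppose that (8) holds up to time $k-1$. By (2), $z_i(j)$ is the sum of $u(j+i-n)$ and one entry of each $d(l)$ with $j+i-n\le l<j$. Therefore
$$\tfrac12r_{j+i}\le z_i(j)\le\tfrac32r_{j+i} \tag{9}$$
for $2n+1\le j<k$ and $i\le n$, and also for $j=k$ and $i<n$.

Define a matrix $H$ by
$$(Z_k)_{il}=r_{k-1}\,q_k^{\,i+l-n}H_{il},\qquad 0\le i,l\le n.$$
By (9), $H_{il}$ lies between $\frac12$ and $\frac32$ times $r_{k-1+s}/(r_{k-1}q_k^s)$, where $s=i+l-n$. By (5), this ratio equals $1$ for $s=0$, is at most $1$ for $s>0$, and is at most $\varepsilon^\kappa$ for $s<0$. Thus $H$ is within $O(\varepsilon^\kappa)$ of an anti-triangular matrix with bounded entries and anti-diagonal entries at least $\frac12$. It follows that $Z_k$ is invertible and $\|H^{-1}\|\le C$.

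By (9) and (5),
$$|d(k-n-1+l)|\le Cr_{k-n-1+l}^2\le Cq_k^{\,l}\,r_{k-n-1}^2,\qquad 0\le l\le n .$$
The error $E=S_k-S$ equals $[\,d(k-n-1)\cdots d(k-1)\,]Z_k^{-1}$, and $(Z_k^{-1})_{li}=r_{k-1}^{-1}q_k^{\,n-l-i}(H^{-1})_{li}$. Using (6), we obtain
$$|E_i|\le Cq_k^{\,n-i}\frac{r_{k-n-1}^2}{r_{k-1}}=C\varepsilon\,\frac{r_{k+n}}{q_k^{\,i}\,r_k}. \tag{10}$$
In particular,
$$\|E\|\le Cr_{k-n-1}^2/r_{k-1}=C\varepsilon^{1+c\tau^k}, \tag{11}$$
so $K_k$ is well defined.

By (9), $|x_i(k)|\le\frac32q_k^{\,i}r_k$. Then (7) and (10) give $|K_kx(k)|\le C\varepsilon r_{k+n}$. Consequently $|z(k)|\le Cr_k$ and $|d(k)|\le Cr_k^2\le C\varepsilon r_{k+n}$. This proves (8) at time $k$.

The stated bounds follow from (7), (9) and (11), since $c\le\theta$. The matrix $A+BK_k$ is within $O(\varepsilon)$ of a nilpotent matrix, and so is Schur stable. All constants depend only on $n$, $L$, $R$ and bounds on $S$ and on the inverse controllability matrix, which gives the uniformity. ∎

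### 3.3 No controller guarantees a higher order

For $g\in C^2(\mathbb R^{n+1})$ with $g(0)=0$, put
$$\|g\|=\max\{\sup|\nabla g|,\ \sup\|\nabla^2g\|\}.$$
Fix a controllable pair $(A_0,B_0)$ and $\eta\in(0,\frac12]$. Let $\mathcal F$ be the set of systems
$$f(x,u)=A_0x+B_0\big(u+g(x,u)\big),\qquad \|g\|\le\eta .$$
Their linearizations form a compact set of controllable pairs, so Theorem 2 holds uniformly on $\mathcal F$.

**Theorem 3.** *Let $x(0)\ne0$, and take any controller, which may depend on $A_0$, $B_0$ and $\eta$. There exists $f\in\mathcal F$ for which the closed-loop state never vanishes and either is unbounded or satisfies, for every $t>\tau_n$,*
$$|x(k)|\ge\exp(-t^k)\quad\text{for all sufficiently large }k.$$
*Moreover, for each $k$, some $C^\infty$ system in $\mathcal F$ produces the same states $x(0),\dots,x(k)$.*

The proof compares two bounds on the determinants of consecutive samples. If few of the measured values were uncertain in advance, these determinants must be small (Lemma 2). On the other hand, the system can be chosen so that their product is not too small (Lemmas 1, 3 and 4).

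A linear change of $z$ alters $\|g\|$ by at most a constant factor. After reducing $\eta$, we may therefore assume that $(A_0,B_0)$ has the form (2). The system then reads
$$x(k)=(y_k,\dots,y_{k+n-1}),\qquad y_{k+n}=u(k)+g(z(k)),$$
where $y_0,\dots,y_{n-1}$ are given.

**Construction of the system.** Let $\mathcal G$ be the set of $C^\infty$ functions $\varphi$ with $\varphi(0)=0$ and $\|\varphi\|\le1$. We build
$$g=\sum_{k\ge0}\eta\,2^{-k-1}\xi_k\varphi_k,\qquad \varphi_k\in\mathcal G,\quad|\xi_k|\le1, \tag{12}$$
one term at a time.

Suppose that the terms before the $k$-th have been chosen. Together with the controller they determine $z(0),\dots,z(k)$, which we assume inductively to be distinct and nonzero. Put
$$s_k=\sup\{\varphi(z(k)):\ \varphi\in\mathcal G,\ \varphi(z(j))=0\text{ for }j<k\}.$$
Then $0<s_k\le|z(k)|$. Choose $\varphi_k\in\mathcal G$ that vanishes at the earlier samples and has $\varphi_k(z(k))=s_k/2$.

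Let $j=k+n$. As $\xi_k$ ranges over $[-1,1]$, the value $y_j$ ranges over an interval of length $\lambda_k=\eta2^{-k-1}s_k$. Remove from this interval all points at distance less than $\lambda_k/(4j+4)$ from one of $0,y_0,\dots,y_{j-1}$. Call the remaining set $I_j$, and its measure $\ell_j$. We shall choose $y_j\in I_j$, so that
$$\frac{\lambda_k}2\le\ell_{k+n}\le\lambda_k,\qquad |y_j|,\ |y_j-y_i|\ge\frac{\ell_j}{4j+4}\quad(i<j). \tag{13}$$
In particular, $x(k+1)$ is nonzero and differs from all earlier states, so the induction continues.

The series (12) defines a $C^2$ function with $\|g\|\le\eta$. Later terms vanish at earlier samples. Hence $g$ generates the constructed trajectory, and its smooth partial sums generate the initial segments. It remains to choose the values $y_j\in I_j$, which we do by the method of conditional expectations (Erdős and Selfridge, 1973).

**Lemma 1.** *The values $y_j\in I_j$ can be chosen so that, if the resulting sequence is bounded, the following holds. Let $P$ be a polynomial in $q$ variables with coefficients in the ring $\mathbb Z[y_0,\dots,y_{n-1}]\subset\mathbb R$. Let $\sigma>0$ be rational, with $|P|^{-\sigma}$ locally integrable. Then there is $c_{P,\sigma}>0$ such that*
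$$|P(y_{j_1},\dots,y_{j_q})|^\sigma\ge c_{P,\sigma}\prod_{i=1}^q2^{-j_i}\ell_{j_i}\qquad\text{for all }n\le j_1<\dots<j_q .$$

*Proof.* There are countably many triples $(P,\sigma,M)$ with $P,\sigma$ as above and $M$ a positive integer. Number them $h=1,2,\dots$. Let $F_h$ be the multiple of $|P|^{-\sigma}\mathbf 1_{[-M,M]^q}$ whose integral is $2^{-h}$. When $y_0,\dots,y_{i-1}$ have been fixed, put
$$\Phi_i=\sum_h\sum_J\Big(\prod_{j\in J}2^{-j}\Big)\Big(\prod_{j\in J,\ j<i}\ell_j\Big)\int F_h(y_J)\prod_{j\in J,\ j\ge i}dy_j .$$
Here $J$ ranges over the subsets of $\{n,n+1,\dots\}$ with as many elements as $F_h$ has variables, and $y_J$ is listed in increasing order of the index.

We have $\Phi_n\le1$. The set $I_i$ and its measure $\ell_i$ are determined before $y_i$ is chosen. Consider the average of $\Phi_{i+1}$ over $y_i\in I_i$. Terms with $i\notin J$ are the same as in $\Phi_i$. In a term with $i\in J$, the new factor $\ell_i$ turns the average into an integral over $I_i$, which is at most the integral over $\mathbb R$. By Tonelli's theorem, the average is at most $\Phi_i$.

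We can therefore keep $\Phi_i\le1$ for all $i$. Once $i>\max J$, the term $(h,J)$ contains no integral. The fact that it is at most $1$ gives the claim, on taking $M\ge\sup_j|y_j|$. ∎

Fix this choice. If the state is unbounded there is nothing more to prove, so assume that it is bounded. Constants may now depend on the trajectory, but not on time.

Let $w(j)=(y_j,\dots,y_{j+n})$. Then $w(j)=\Theta(z(j))$, where $\Theta(x,u)=(x,u+g(x,u))$. The map $\Theta$ fixes the origin and changes distances by at most a factor $2$. Thus $z(j)$ and $\ell_j$ are bounded as well.

A controller may return very close to an earlier sample. To allow for this, we measure each sample from its nearest predecessor. Put $w(-1)=z(-1)=0$, let $\pi(j)\in\{-1,\dots,j-1\}$ minimize $|w(j)-w(\pi(j))|$, and define
$$v(j)=w(j)-w(\pi(j)),\qquad \Delta_k=\det[\,v(k-n)\;\cdots\;v(k)\,],$$
$$a_k=\sum_{j=n}^k\log\frac1{\ell_j},\qquad b_k=\sum_{j=0}^k\log\frac1{|v(j)|}.$$
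The summands of $a_k$ and $b_k$ are bounded below. Applying (13) to the entry $v_0(j)$ gives
$$b_k\le a_k+O(k^2). \tag{14}$$

**Lemma 2.** *For $k>n$,*
$$a_{k+n}\le2b_k+O(k^2), \tag{15}$$
$$a_{k+n}-2b_{k-n-1}\le\log\frac1{|\Delta_k|}+O(k^2). \tag{16}$$

*Proof.* We begin with an estimate familiar from the theory of Leja points. Let $V_k$ be the supremum of $|\det[\psi_i(z(j))]_{i,j=0}^k|$ over $\psi_0,\dots,\psi_k\in\mathcal G$, and let $V_{-1}=1$. Replace $z(k)$ in such a determinant by a variable $z$. The resulting function vanishes at $z(0),\dots,z(k-1)$, and expansion along the last column shows that its norm is at most $(k+1)V_{k-1}$. Hence $V_k\le(k+1)V_{k-1}s_k$. By (13),
$$V_k\le(k+1)!\,s_0\cdots s_k\le\exp\big(-a_{k+n}+O(k^2)\big). \tag{17}$$

We now choose the functions $\psi_i$. The edges $\{j,\pi(j)\}$ form a tree on $\{-1,\dots,k\}$, rooted at $-1$. For vertices $i<l$, the definition of $\pi$ gives
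$$|v(l)|\le|w(l)-w(i)|,\qquad |w(\pi(l))-w(i)|\le2|w(l)-w(i)| .$$
Replace the larger vertex by its parent, and repeat until the two vertices coincide. This takes at most $k+1$ steps and traverses the path between $i$ and $l$. So every edge $\{j,\pi(j)\}$ of that path has $|v(j)|\le2^k|w(l)-w(i)|$.

It follows that the samples $z(l)$ in the subtree rooted at $j$ are at distance at least $\delta_j=2^{-k-1}|v(j)|$ from the other samples in the tree, including the origin. Take the indicator of their $\delta_j/2$-neighbourhood and mollify it at scale $\delta_j/4$. The result $\chi_j$ equals $1$ at the samples in the subtree and $0$ at the others. Its first and second derivatives are $O(\delta_j^{-1})$ and $O(\delta_j^{-2})$. Since $\delta_j$ is bounded, $\psi_j=c_0\delta_j^2\chi_j$ belongs to $\mathcal G$ for some $c_0>0$ independent of $j$ and $k$.

In the matrix $[\psi_i(z(j))]$, subtract column $\pi(j)$ from column $j$ for $j=k,k-1,\dots,0$, where column $-1$ is zero. The matrix becomes diagonal with entries $c_0\delta_j^2$. Together with (17), this gives (15).

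Next replace $\psi_{k-n},\dots,\psi_k$ by the $n+1$ components of $\Theta/2$, with the series (12) truncated after its term of index $k$. These functions belong to $\mathcal G$. The same column operations produce a block triangular matrix whose determinant is
$$2^{-n-1}\Delta_k\prod_{j=0}^{k-n-1}c_0\delta_j^2 .$$
Now (17) gives (16). ∎

For the controller of Theorem 2, the data determinant is dominated by its anti-diagonal. Another controller could tune later inputs to cancel that term. We bound the total gain from such cancellations by treating a product of consecutive determinants as one polynomial. The tool is the following standard consequence of Theorem 1.

**Lemma 3.** *Give the variables of a nonconstant real polynomial $P$ positive weights $\omega_1,\dots,\omega_q$. Suppose that $P$ has a unique monomial of largest weighted degree, and that no exponent in this monomial exceeds $n+1$. Then $|P|^{-\sigma}$ is locally integrable on $\mathbb R^q$ for $0<\sigma<1/(n+1)$.*

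*Proof.* Let $W$ be the largest weighted degree. As $t\to\infty$, the polynomial $P_t(Y)=t^{-W}P(t^{\omega_1}Y_1,\dots,t^{\omega_q}Y_q)$ converges to the leading term $P_\infty$, uniformly on compact sets. Let $\Omega$ be the closed unit polydisc. Direct integration gives $c_\Omega(P_\infty)\ge1/(n+1)$.

By Theorem 1(i), $c_\Omega(P_t)>\sigma$ for all large $t$. Hence $|P|^{-2\sigma}$ is integrable on the polydiscs with radii $t^{\omega_i}$, which exhaust $\mathbb C^q$. This holds for every $\sigma<1/(n+1)$, so Theorem 1(ii) applies. ∎

**Lemma 4.** *Fix an integer $N\ge1$ and a rational $\sigma\in(0,1/(n+1))$. As $k\to\infty$,*
$$\sum_{l=k-N+1}^{k}\log\frac1{|\Delta_l|}+(n+1)(b_{k+n}-b_k)\le\frac{a_{k+n}}\sigma+O(k). \tag{18}$$

*Proof.* Let $k\ge N+2n$. Keep the map $\pi$ and the numbers $y_0,\dots,y_{n-1}$ fixed, and regard $y_n,\dots,y_{k+n}$ as variables. The entry $v_i(j)$ is $y_{j+i}-y_{\pi(j)+i}$ if $\pi(j)\ge0$, and $y_{j+i}$ otherwise. Consider the polynomial
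$$P=\prod_{l=k-N+1}^k\Delta_l\ \prod_{j=k+1}^{k+n}v_0(j)^{n+1}.$$

Give $y_j$ the weight $\omega_j=3(k+n)j-j^2$. On $1\le j\le k+n$ these weights are positive, strictly increasing and strictly concave. Since they increase, the leading term of $v_i(j)$ is $y_{j+i}$.

Each term in the Leibniz expansion of $\Delta_l$ therefore has a leading monomial with $n+1$ factors, whose indices sum to $(n+1)l$. By strict concavity, its weight is largest when all the indices equal $l$. This happens only for the anti-diagonal. Thus the unique leading term of $\Delta_l$ is $\pm y_l^{n+1}$, and that of $P$ is
$$\pm\prod_{j=k-N+1}^{k+n}y_j^{\,n+1}.$$
By Lemma 3, $|P|^{-\sigma}$ is locally integrable.

The number of variables in $P$ is bounded in terms of $N$ and $n$. After renaming these variables in increasing order, only finitely many polynomials arise as $k$ and $\pi$ vary. Lemma 1 therefore applies with a constant independent of $k$. Since the numbers $\log(1/\ell_j)$ are bounded below, it gives
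$$\sigma\log(1/|P|)\le a_{k+n}+O(k)$$
along the trajectory. Finally, $|v_0(j)|\le|v(j)|$, which yields (18). ∎

*Proof of Theorem 3.* Substituting (16) into (18) gives, for each fixed $N$ and $\sigma$,
$$\sum_{i=0}^{N-1}\big(a_{k+n-i}-2b_{k-n-1-i}\big)+(n+1)(b_{k+n}-b_k)\le\frac{a_{k+n}}\sigma+O(k^2). \tag{19}$$
Adding a multiple of $k+1$ to $a_k$ and $b_k$ preserves (14), (15) and (19). We may thus assume that both sequences are positive.

Let $\rho=\limsup a_k^{1/k}$. By (14) and (15), $a_{k+n}\le2a_k+O(k^2)$, so $\rho\le2^{1/n}$. We claim that $\rho\le\tau$, and may assume $\rho>1$.

We average the inequalities with nearly geometric weights. For $\frac{1+\rho}2<\rho_1<\rho<\rho_2$ and an integer $M$, put
$$\beta_k=\rho_1^{-\min(k,M)}\rho_2^{-\max(k-M,0)},\qquad \hat a=\sum_{k\ge n}\beta_ka_k,\qquad\hat b=\sum_{k\ge n}\beta_kb_k .$$
Both sums are finite, and $\hat a\to\infty$ as $M\to\infty$. The sum $\sum\beta_kk^2$ is bounded uniformly in $\rho_1,\rho_2,M$.

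Choose a sequence of these parameters along which $\rho_1,\rho_2\to\rho$, $\hat a\to\infty$ and $\hat b/\hat a\to\mu$. This is possible by (14), which also gives $0\le\mu\le1$. For each fixed integer $i$, the ratio $\beta_{k-i}/\beta_k$ lies between $\rho_1^i$ and $\rho_2^i$. Hence, for sums starting at any fixed sufficiently large index,
$$\frac1{\hat a}\sum_k\beta_ka_{k+i}\to\rho^i,\qquad \frac1{\hat a}\sum_k\beta_kb_{k+i}\to\mu\rho^i .$$

Applied to (15), these limits give $\rho^n\le2\mu$, so $\mu>0$. Applied to (19), they give
$$\Big(\sum_{i=0}^{N-1}\rho^{-i}\Big)\big(\rho^n-2\mu\rho^{-n-1}\big)+(n+1)\mu(\rho^n-1)\le\frac{\rho^n}\sigma .$$
The numbers $\rho$ and $\mu$ do not depend on $N$ or $\sigma$. Let $N\to\infty$ and $\sigma\to1/(n+1)$, and multiply by $1-1/\rho$. With $\gamma=(n+1)(1-1/\rho)$, the result can be written as
$$(1-\mu)(1-\gamma)\rho^n+\mu\,\frac{p(\rho)}\rho\le0 .$$
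Since $\rho\le2^{1/n}\le1+1/n$, we have $\gamma\le1$, so the first term is nonnegative. Therefore $p(\rho)\le0$, that is, $\rho\le\tau$.

Finally, (13) gives
$$\log\frac1{|x(k)|}\le\log\frac1{|y_k|}\le a_k+O(k).$$
For any $t>\tau$, the right-hand side is below $t^k$ for all large $k$. ∎

The bound on the model error in Theorem 2 also has optimal order. This remains true for experiments that make no attempt to converge.

**Corollary 1.** *Let $x(0)\neq0$, and take a controller that keeps the state bounded for every system in $\mathcal F$. There is $f\in\mathcal F$ with the following property. For every $t>\tau_n$ and all large $k$, another system in $\mathcal F$ produces the same data up to time $k$, while its matrix $A$ and its deadbeat gain each differ from those of $f$ by at least $\exp(-t^k)$.*

*Proof.* Apply Theorem 3 with $\eta/2$, and put $\delta=\min\{1,|z(0)|,\dots,|z(k)|\}$. Let $\chi$ be a smooth function supported in the open unit ball, with $\chi(0)=1$, and let $e\in\mathbb R^n$ be a unit vector.

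For a small constant $c_1>0$, the function $c_1\delta\,(e^\top x)\chi(z/\delta)$ has norm at most $\eta/2$ and vanishes at $z(0),\dots,z(k)$. Adding it to $g$ changes $A$ by $c_1\delta B_0e^\top$ and the deadbeat gain by $-c_1\delta e^\top/(1+\partial_ug(0))$. For any $t'\in(\tau_n,t)$, Theorem 3 gives $\delta\ge\exp(-(t')^k)$ for large $k$, and the claim follows. ∎

### 3.4 Practical considerations

If the linearization is known, its deadbeat gain gives $|x(k+n)|\le C|x(k)|^2$ near the equilibrium. Asymptotically, the number of correct digits then at least doubles every $n$ steps. Theorems 2 and 3 show that having to learn the linearization reduces this guaranteed factor from $2$ to exactly $\tau_n^n$.

Substituting $t=e^{s/n}$ in $p$ shows that $n\log\tau_n$ tends to the positive root $s=0.534\ldots$ of $e^s=s+2e^{-s}$. The loss therefore persists in high dimension but remains moderate (Table 1).

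| $n$ | optimal order $\tau_n$ | factor per $n$ steps, $\tau_n^n$ | $2^{1/n}$ |
|---|---|---|---|
| 1 | 1.5437 | 1.544 | 2 |
| 2 | 1.2704 | 1.614 | 1.4142 |
| 3 | 1.1797 | 1.642 | 1.2599 |
| large | $\approx1+0.534/n$ | $\approx1.706$ | $\approx1+0.693/n$ |

*Table 1. The optimal order, compared with the order attained when the linearization is known.*

The system in Theorem 3 is $C^2$, but smoothness alone does not improve the guarantee. Suppose that a controller ensures $|x(k)|\le m_k$ for all $C^\infty$ systems in $\mathcal F$, from a given $x(0)\ne0$, with $m_k$ bounded. The last sentence of Theorem 3 then gives $m_k\ge\exp(-t^k)$ for every $t>\tau_n$ and all large $k$. The theorem does not exclude faster rates whose constants depend on higher derivatives.

Superlinear convergence must stop in the presence of noise. If a disturbance of norm at most $\delta$ is added to (1), the proof of Theorem 2 remains valid up to the last time $k$ with $r_k^2\ge\delta$, because the disturbance can be absorbed into $d$. For fixed $\varepsilon$ and $\delta\to0$, this time is $\log\log(1/\delta)/\log\tau_n+O(1)$. The gain obtained at that time stabilizes the linearization and can be frozen.

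## 4. Conclusions

We have determined how fast the experiments of De Persis and Tesi (2021) can be scaled down when the system is never reset. For noise-free single-input systems with controllable linearization and bounded second derivatives, the best order that a deterministic controller can guarantee near the equilibrium is $\tau_n$. It is attained by a controller that stores only $n+1$ transitions, so longer memory and more elaborate exploration cannot raise it. The optimal orders with several inputs, and under bounds on higher derivatives, remain open.
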